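\documentclass[10pt,letterpaper,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\begin{document}

\title{A Short Convergence Proof for Joint URLLC and eMBB Scheduling with Concave Mean Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\pagestyle{plain}

\begin{abstract}
When 5G low-latency (URLLC) packets puncture broadband (eMBB) transmissions, a scheduler must choose both the eMBB bandwidth shares and the placement of the punctures. Anand, de Veciana and Shakkottai gave an online algorithm for this problem. Their main guarantee is that its average rates converge almost surely to the optimum over minislot-homogeneous policies. It assumes i.i.d.\ slots, mean rates concave in the decisions, nondecreasing strictly concave differentiable utilities, and step sizes with divergent sum and summable squares. We prove this theorem from a first-order expansion and the convergence of one martingale. The proof follows the Bregman divergence of the utility from the optimal rate vector, and uses no differential equation, fluid limit or stochastic approximation theorem.

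The method extends to utilities such as the logarithm, provided the initial rates are positive, the steps are below one, and some policy serves every user. We also reduce the same authors' theorem on the optimality of minislot-homogeneous placement to Jensen's inequality, for convex monomial losses with a common exponent, and show that it can fail when the exponents differ.
\end{abstract}

\section{Introduction}

A 5G base station serves enhanced Mobile Broadband (eMBB) and Ultra Reliable Low Latency Communication (URLLC) traffic on two time scales. Bandwidth is assigned to eMBB users once per slot. URLLC packets cannot wait that long, so they are sent in the next minislot, on resources that an eMBB user already holds. That user loses rate by an amount which is still unknown when the slot is scheduled.

Anand, de Veciana and Shakkottai~\cite{AdVS} formulated the resulting utility maximization problem and proposed an online algorithm for it. In each slot the algorithm maximizes a weighted sum of expected eMBB rates, the weights being the marginal utilities of the rates received so far. Their central guarantee~\cite[Theorem~4]{AdVS} is that the average rates converge almost surely to the offline optimum, although the algorithm never learns the channel distribution. The proof identifies a limiting ordinary differential equation (ODE), studies its stability, and returns to the random iterates through a theorem of Kushner and Yin~\cite{KY}. Here we give a short argument that works with the iterates directly.

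\subsection{Main Contributions}

\noindent\textbf{Convergence of the Online Algorithm:} We reprove \cite[Theorem~4]{AdVS} under its original hypotheses: i.i.d.\ slots, concave mean rates, nondecreasing strictly concave differentiable utilities, and the usual step size conditions (Theorem~\ref{thm:main}). No Lipschitz gradient, strong concavity or uniqueness of the scheduling decision is required. The whole proof is Appendix~A. Beyond calculus, it uses only the fact that a martingale bounded in $L^2$ converges almost surely~\cite[Ch.~12]{Williams}.

\noindent\textbf{Unbounded Marginal Utilities:} The simulations in~\cite{AdVS} use the logarithm, which is not differentiable at zero. Theorem~\ref{thm:log} covers such utilities when the initial rates are positive, the steps are below one, and some policy gives every user a positive mean rate.

\noindent\textbf{Homogeneous Losses:} For convex monomial losses with a common exponent, \cite[Theorem~5]{AdVS} says that adapting the URLLC placement within a slot gains nothing. We prove this in a few lines, without the assumption of finitely supported demands (Theorem~\ref{thm:hom}). An example shows that the common exponent, which the original proof also uses, cannot be dropped.

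\subsection{Related Work}

The classical analyses of gradient schedulers pass to continuous time. Kushner and Whiting~\cite{KW} use the ODE method and Stolyar~\cite{Stolyar} uses fluid limits. Set-valued limiting dynamics, which arise from ties, are treated in general by Bena\"im, Hofbauer and Sorin~\cite{BHS}.

The closest earlier work is that of Neely~\cite{Neely}, who analyzes the gradient scheduler in discrete time as a stochastic Frank--Wolfe method. He assumes a Lipschitz gradient and obtains convergence rates in expectation for particular step sizes, including mean square bounds for strongly concave utilities. Both of our optimality inequalities, \eqref{eq:greedy} and \eqref{eq:opt}, have counterparts in his analysis. Theorem~\ref{thm:main} gives no rate, but it is an almost sure statement for general steps and merely differentiable utilities.

Our other ingredients also have precedents. Xu~\cite[Theorem~3.3]{Xu} replaces the Lipschitz condition by uniform continuity in the deterministic Frank--Wolfe method, and Lemma~\ref{lem:avg} follows his expansion. Absorbing noise into the tail of a martingale is a standard perturbation device~\cite{KY}. The Bregman divergence is the usual potential for mirror descent, and Bach's duality~\cite{Bach} carries it to deterministic Frank--Wolfe with a smooth objective. Our contribution is to combine these ideas so that one scalar recursion proves the full theorem, with no separate argument that the iterates approach the throughput region.

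\section{System Model}

We use the model of~\cite{AdVS}.

\noindent\textbf{Traffic and channels:} There are $n$ backlogged eMBB users. Each slot has a channel state in a finite set $\cS$, with law $p_S$, and a finite set $\cM$ of minislots. Minislot $m$ brings a URLLC demand $D(m)\in[0,(1-\delta)/|\cM|]$, where $\delta\in(0,1)$. We write $D=\sum_m D(m)$. Slots are i.i.d., and demands are independent of channel states.

\noindent\textbf{Minislot-homogeneous policies:} Having seen the state but not the demands, the scheduler picks an action from the convex set
\[
\cA=\{(\phi,\gamma)\in\Delta\times\Delta \mid (1-\delta)\gamma\le\phi\},
\]
where $\Delta$ is the probability simplex in $\mathbb{R}^n$. In every minislot, user $u$ holds a fraction $\phi_u$ of the bandwidth and carries a fraction $\gamma_u$ of the demand. Its URLLC load over the slot is thus $\gamma_uD$. A policy $\pi=(\phi^s,\gamma^s)_{s\in\cS}$ specifies one action per state, and $\Pi^{H,\delta}$ is the set of these policies.

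\noindent\textbf{Rates:} In state $s$, a user with share $\phi_u$ and load $l$ receives the rate
\[
f_u^s(\phi_u,l)=\hat r_u^s\,\phi_u\bigl(1-h_u^s(l/\phi_u)\bigr),
\]
taken to be zero if $\phi_u=0$. Here $\hat r_u^s$ is the peak rate and $h_u^s:[0,1]\to[0,1]$ is the loss function. Section~\ref{sec:online} uses only that $f_u^s$ is measurable with values in $[0,\hat r_u^s]$. The mean rates of an action and of a policy are
\begin{align*}
g_u^s(\phi_u,\gamma_u)&=\E\bigl[f_u^s(\phi_u,\gamma_uD)\bigr],\\
c_u^\pi&=\sum_{s\in\cS}p_S(s)\,g_u^s(\phi_u^s,\gamma_u^s).
\end{align*}

\begin{assumption}\label{as:conc}
Each $g_u^s(\phi_u,\gamma_u)$ is a concave function of $(\phi,\gamma)\in\cA$.
\end{assumption}

\noindent\textbf{Scheduling objective:} User $u$ has a nondecreasing, strictly concave utility $U_u$, and $U(x)=\sum_uU_u(x_u)$. The offline problem is
\begin{equation}\label{eq:offline}
\max_{\pi\in\Pi^{H,\delta}}U(c^\pi).
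\end{equation}
Let $\pi^*$ be a solution and $r^*=c^{\pi^*}$. As in~\cite{AdVS}, the maxima in \eqref{eq:offline} and in \eqref{eq:online} below are taken to be attained. This is automatic when the loss functions are continuous.

\section{Optimality of the Online Algorithm}\label{sec:online}

\subsection{Differentiable utilities}

\noindent\textbf{Online algorithm:} Let $x_t$ be the vector of average rates after slot $t$, starting from any $x_0\ge0$. In slot $t$ the scheduler observes the state $s$ and plays a solution of
\begin{equation}\label{eq:online}
\max_{(\phi,\gamma)\in\cA}\ \sum_uU_u'(x_{t-1,u})\,g_u^s(\phi_u,\gamma_u),
\end{equation}
breaking ties by any measurable, non-anticipating rule. It then observes the vector $R_t$ of realized rates and sets
\begin{equation}\label{eq:update}
x_t=(1-\epsilon_t)x_{t-1}+\epsilon_tR_t .
\end{equation}

\begin{assumption}\label{as:step}
The numbers $\epsilon_t\in(0,1]$ satisfy $\sum_t\epsilon_t=\infty$ and $\sum_t\epsilon_t^2<\infty$.
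\end{assumption}

The bound $\epsilon_t\le1$ loses no generality. Square summability permits only finitely many larger steps, and if the algorithm is well defined through them, we can start the clock after the last one. The main result is the following, which is \cite[Theorem~4]{AdVS}.

\begin{theorem}\label{thm:main}
Let each $U_u$ be nondecreasing, strictly concave and differentiable on $[0,\infty)$. Under Assumptions~\ref{as:conc} and~\ref{as:step},
\[
\lim_{t\to\infty}x_t=r^*\quad\text{almost surely.}
\]
\end{theorem}

The proof is in Appendix~A.

\noindent\textbf{Remarks:} \textbf{(i)} The Lyapunov function in~\cite{AdVS} is the utility gap $U(r^*)-U(x)$. A run of good slots can carry $x_t$ outside the set of achievable mean rates, where the gap may be negative or may vanish away from $r^*$. A proof based on the gap must therefore also control these excursions. We use instead the Bregman divergence
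\begin{equation}\label{eq:V}
V(x)=U(r^*)+\nabla U(r^*)^T(x-r^*)-U(x).
\end{equation}
It is positive at every $x\ne r^*$, achievable or not, and the optimality of $r^*$ gives the added linear term the right sign in the drift.

\textbf{(ii)} Even for linear losses, the solution of \eqref{eq:online} can be non-unique and can jump as the weights vary. The limiting ODE then has a discontinuous right-hand side and needs additional care. Our proof uses only an inequality that every solution of \eqref{eq:online} satisfies, so this issue does not arise.

\subsection{Utilities with infinite slope at zero}

For utilities such as $\log x$ or $\sqrt{x}$ the weights in \eqref{eq:online} are unbounded. The algorithm itself keeps the affected rates away from zero, and this gives the following extension.

\begin{theorem}\label{thm:log}
Let each $U_u$ be nondecreasing, strictly concave and differentiable on $(0,\infty)$, with $U_u(0):=U_u(0+)\in[-\infty,\infty)$. Suppose that all entries of $x_0$ are positive, that $\epsilon_t<1$ for all $t$, and that some policy gives every user a positive mean rate. Under Assumptions~\ref{as:conc} and~\ref{as:step}, $x_t\to r^*$ almost surely.
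\end{theorem}

The proof is in Appendix~B.

\section{Homogeneous Losses and URLLC Placement}

We now ask whether it helps to vary the placement within a slot. Fix a state $s$ and shares $\phi\in\Delta$. A \emph{general placement} is a family of random vectors $\gamma(m)$, $m\in\cM$, with $(\phi,\gamma(m))\in\cA$.\footnote{In \cite[Sec.~IV-D]{AdVS} the upper bound on $\gamma_u(m)$ is printed with a further factor $1/|\cM|$. The proof and the example given here are valid under either normalization.} These vectors may depend on the demands in any way, even on future ones. User $u$ carries the load $L_u=\sum_m\gamma_u(m)D(m)$.

In~\cite{AdVS} a loss function is called homogeneous if $h(\kappa x)=\kappa^ph(x)$. Such a function equals $h(1)x^p$. If it is convex and nonconstant then $p\ge1$, while a constant loss does not depend on the placement.

\begin{theorem}\label{thm:hom}
Suppose $h_u^s(x)=k_ux^p$, where $k_u\ge0$ and the exponent $p\ge1$ is the same for all users. For every general placement there is a deterministic $\bar\gamma$ with $(\phi,\bar\gamma)\in\cA$ and
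\[
g_u^s(\phi_u,\bar\gamma_u)\ge\E\bigl[f_u^s(\phi_u,L_u)\bigr]\quad\text{for all }u.
\]
\end{theorem}

The proof is in Appendix~C.

\noindent\textbf{Remarks:} \textbf{(i)} It follows that, for these losses, every nonnegatively weighted sum of mean rates is maximized by a minislot-homogeneous action. This is \cite[Theorem~5]{AdVS}, proved there through a non-causal relaxation and its Karush--Kuhn--Tucker conditions.

\textbf{(ii)} The statement in~\cite{AdVS} does not say explicitly that the users share one exponent, and it is false if they need not. Take two users with unit peak rates, two minislots, $\delta=3/4$, and independent demands uniform on $\{0,1/8\}$. Let $h_1(x)=12x/25$ and $h_2(x)=x^2$, with weights $25/24$ and $1$. Put $Y=L_2/\phi_2$, or $Y=0$ if $\phi_2=0$. Since $\E[L_1+L_2]=1/8$, the weighted mean rate is
\[
\tfrac{47}{48}+\phi_2\Bigl(\E\bigl[\tfrac12Y-Y^2\bigr]-\tfrac1{24}\Bigr).
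\]
A minislot-homogeneous action has $Y=\theta D$ for a constant $\theta$. The expectation is then $\theta/16-3\theta^2/128\le1/24$, so the value is at most $47/48$. Now take $\phi=(1/2,1/2)$, give minislot~1's demand to user~2, and give minislot~2's demand to user~2 only if $D(1)=0$. Under this causal rule $Y=1/4$ with probability $3/4$, and $Y=0$ otherwise. The expectation is $3/64>1/24$, so the value exceeds $47/48$.

\section{Conclusion}

Under the hypotheses of~\cite{AdVS}, convergence of the joint scheduler rests on two comparisons. The scheduler's choice is at least as good as $r^*$ for the current weights, and $r^*$ is at least as good as that choice for the optimal weights. The Bregman divergence combines these into one drift inequality, and martingale convergence removes the noise.

\appendix

\subsection{Proof of Theorem~\ref{thm:main}}

We begin with a lemma on running averages.

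\begin{lemma}\label{lem:avg}
Let $K$ be a compact box, let $x_0\in K$, and let $(R_t)$ be any $K$-valued process adapted to a filtration $(\cF_t)$. Define $x_t$ by \eqref{eq:update}, under Assumption~\ref{as:step}, and put $c_t=\E[R_t\mid\cF_{t-1}]$. For a continuously differentiable $F:K\to\mathbb{R}$, let
\[
\ell_t=F(x_{t-1})+\nabla F(x_{t-1})^T(c_t-x_{t-1}).
\]
Then $\limsup_tF(x_t)\le\limsup_t\ell_t$ almost surely.
\end{lemma}

\begin{proof}
Let $\xi_t=\nabla F(x_{t-1})^T(R_t-c_t)$. The iterates stay in $K$, where $\nabla F$ is uniformly continuous, and $\epsilon_t\to0$. A first-order expansion at $x_{t-1}$ therefore gives
\[
F(x_t)=(1-\epsilon_t)F(x_{t-1})+\epsilon_t\bigl(\ell_t+\xi_t+o(1)\bigr).
\]
The $\xi_t$ are uniformly bounded martingale differences and $\sum_t\epsilon_t^2<\infty$. So the martingale $\sum_{k\le t}\epsilon_k\xi_k$ is bounded in $L^2$ and converges almost surely. Fix a path on which it converges. The tails $z_t=\sum_{k>t}\epsilon_k\xi_k$ tend to zero, and $v_t=F(x_t)+z_t$ satisfies
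\[
v_t=(1-\epsilon_t)v_{t-1}+\epsilon_t\bigl(\ell_t+z_{t-1}+o(1)\bigr).
\]
If $\theta>\limsup_t\ell_t$, then $v_t-\theta\le(1-\epsilon_t)(v_{t-1}-\theta)$ for all $t$ beyond some $T$. As $\sum_t\epsilon_t=\infty$, we have $\prod_{t>T}(1-\epsilon_t)=0$. Hence $\limsup_tF(x_t)=\limsup_tv_t\le\theta$.
\end{proof}

Now take $K=[0,b]^n$, with $b$ larger than all peak rates and all entries of $x_0$. Let $\cF_{t-1}$ be the history before slot $t$, including any randomness used to break ties in that slot. The action in slot $t$, viewed as a function of the state, is an $\cF_{t-1}$-measurable policy $\pi_t$. The new state and demands are independent of each other and of $\cF_{t-1}$, so $c_t=c^{\pi_t}$.

Since $\pi_t$ solves \eqref{eq:online} in every state, averaging over the states gives, for every policy $\pi$,
\begin{equation}\label{eq:greedy}
\nabla U(x_{t-1})^T(c_t-c^\pi)\ge0 .
\end{equation}
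By Assumption~\ref{as:conc}, for $\lambda\in[0,1]$ the policy $(1-\lambda)\pi^*+\lambda\pi$ has mean rates at least $r^*+\lambda(c^\pi-r^*)$. As $U$ is nondecreasing and $\pi^*$ is optimal,
\begin{equation}\label{eq:mix}
U\bigl(r^*+\lambda(c^\pi-r^*)\bigr)\le U(r^*).
\end{equation}
Taking $\pi=\pi_t$ and differentiating at $\lambda=0$ gives
\begin{equation}\label{eq:opt}
\nabla U(r^*)^T(c_t-r^*)\le0 .
\end{equation}

Consider the function $V$ in \eqref{eq:V}. Its gradient $\nabla U(r^*)-\nabla U(x)$ is continuous, because a monotone derivative has no jumps. It is strictly convex with $V(r^*)=0$ and $\nabla V(r^*)=0$, so it is positive away from $r^*$. Subtracting \eqref{eq:greedy}, with $\pi=\pi^*$, from \eqref{eq:opt} gives $\nabla V(x_{t-1})^T(c_t-r^*)\le0$. For $F=V$, this and convexity yield
\begin{equation}\label{eq:drift}
\ell_t\le V(x_{t-1})+\nabla V(x_{t-1})^T(r^*-x_{t-1})\le V(r^*)=0 .
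\end{equation}
By Lemma~\ref{lem:avg}, $V(x_t)\to0$ almost surely. Since $r^*$ is the only zero of the continuous function $V$ on the compact set $K$, we conclude that $x_t\to r^*$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:log}}

We keep the notation of Appendix~A. All iterates are positive, and \eqref{eq:greedy} and \eqref{eq:mix} hold as before. Let $\cI$ be the set of users with $U_u'(0+)=\infty$. The other utilities are continuously differentiable on $[0,b]$. Choose $\kappa>0$ and a policy whose mean rate vector $c^\circ$ has all entries at least $\kappa$.

\subsubsection{The rates of users in $\cI$ stay away from zero}
Set
\[
a=\frac{\kappa}{4en},\qquad M=\frac{2b}{\kappa}\sum_uU_u'(a).
\]
Let $W_t=\max_uU_u'(x_{t-1,u})$, let $\chi_t$ be the indicator of $\{W_t>M\}$, and let $J_t=\{u\mid x_{t-1,u}\le a\}$. The weights are nonnegative, and a user outside $J_t$ has weight at most $U_u'(a)$. Comparing with $c^\circ$ in \eqref{eq:greedy} gives
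\[
\kappa W_t\le\nabla U(x_{t-1})^Tc_t\le W_t\sum_{u\in J_t}c_{t,u}+\frac{\kappa M}{2}.
\]
Hence $\sum_{u\in J_t}c_{t,u}\ge\kappa\chi_t/2$.

Define $\beta_0=1$ and $\beta_t=(1-\epsilon_t)\beta_{t-1}+\epsilon_t\chi_t$. The pair $(x_t,\beta_t)$ is a running average of the inputs $(R_t,\chi_t)$, whose conditional mean is $(c_t,\chi_t)$. Apply Lemma~\ref{lem:avg} on $K\times[0,1]$ with
\[
F(x,\beta)=\sum_ua\,e^{1-x_u/a}+\frac{\kappa\beta}{2}.
\]
Write $x=x_{t-1}$. Using $(a+x_u)e^{-x_u/a}\le a$, we get
\begin{align*}
\ell_t&=\sum_u(a+x_u-c_{t,u})\,e^{1-x_u/a}+\frac{\kappa\chi_t}{2}\\
&\le ena-\sum_{u\in J_t}c_{t,u}+\frac{\kappa\chi_t}{2}\le\frac\kappa4 .
\end{align*}
As $F\ge\kappa\beta/2$, it follows that $\limsup_t\beta_t\le1/2$ almost surely.

Choose $q>0$ with $U_u'(q)>M$ for all $u\in\cI$, and let $\sigma=q\inf_t(1-\epsilon_t)>0$. We claim that $x_{t,u}\ge\sigma(1-\beta_t)$ for all $u\in\cI$ and all $t$. This is clear for $t=0$. If $\chi_t=1$, then $1-\beta_t=(1-\epsilon_t)(1-\beta_{t-1})$ while $x_{t,u}\ge(1-\epsilon_t)x_{t-1,u}$, so the claim carries over from $t-1$. If $\chi_t=0$, then $x_{t-1,u}>q$, so $x_{t,u}\ge\sigma$. Therefore $\liminf_tx_{t,u}\ge\sigma/2$ almost surely for $u\in\cI$.

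\subsubsection{Their optimal rates are positive}
By \eqref{eq:mix}, the concave function $\psi(\lambda)=U(r^*+\lambda(c^\circ-r^*))$ on $[0,1]$ is largest at $0$. It is thus finite, with $\psi'\le0$ on $(0,1)$. If $r_u^*=0$ for some $u\in\cI$, the terms of $\psi'(\lambda)$ belonging to such users would tend to $+\infty$ as $\lambda\downarrow0$, while the other terms would stay bounded. So $r_u^*>0$ for all $u\in\cI$. In particular $\nabla U(r^*)$ is finite, and \eqref{eq:opt} and \eqref{eq:drift} hold.

\subsubsection{Convergence}
Choose $\tau>0$ smaller than $\sigma/2$ and than every $r_u^*$ with $u\in\cI$. The compact box
\[
K'=\{x\in K\mid x_u\ge\tau\text{ for all }u\in\cI\}
\]
contains $r^*$ and, almost surely, all but finitely many $x_t$. In \eqref{eq:V}, replace each $U_u$ with $u\in\cI$ on $[0,\tau]$ by its tangent line at $\tau$. The resulting function $F$ is continuously differentiable on $K$, and has the same values and gradient as $V$ on $K'$. By \eqref{eq:drift}, its $\ell_t$ is nonpositive for all large $t$. Lemma~\ref{lem:avg} gives $V(x_t)\to0$, and hence $x_t\to r^*$, almost surely. \hfill$\square$

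\subsection{Proof of Theorem~\ref{thm:hom}}

If $D=0$ almost surely, take $\bar\gamma=\phi$. Otherwise let $Q$ be the probability measure with density $D^p/\E[D^p]$, under which $D>0$ almost surely. The vector $L/D$ is a convex combination of the $\gamma(m)$, so it lies in the closed convex set $\{\gamma\mid(\phi,\gamma)\in\cA\}$. So does its mean $\bar\gamma=\E_Q[L/D]$. By Jensen's inequality,
\[
\E[L_u^p]=\E[D^p]\;\E_Q\bigl[(L_u/D)^p\bigr]\ge\E\bigl[(\bar\gamma_uD)^p\bigr].
\]
If $\phi_u>0$, the mean rate of user $u$ is $\hat r_u^s\bigl(\phi_u-k_u\phi_u^{1-p}\,\E[L_u^p]\bigr)$, which therefore does not decrease when $L_u$ is replaced by $\bar\gamma_uD$. If $\phi_u=0$, both rates are zero. \hfill$\square$

\end{document}
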